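# HOW WELL CAN A RATIONAL LAW PREDICT THE EFFECT OF DATASET COMPOSITION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The loss of a model trained on $K$ data sources is often predicted by a sum of reciprocals of linear functions of the mixture weights. For least squares, this rational law has been justified when the source covariances nearly share an eigenbasis. We remove that assumption and determine the accuracy of the law. Suppose the covariances are $d$-dimensional and within a factor $\kappa$ of each other. For fixed $K$, we construct a rational law with $O((\log\kappa)^{K-1})$ terms that predicts the leading term of the loss, at all mixtures simultaneously, within a factor $O(\min\{d,\log\kappa/\log\log\kappa\}^{K-2})$. We prove a matching lower bound. When the number of sources is large, the optimal factor becomes $\Theta(\kappa)$, the same order as for a predictor that ignores composition. One additional exponent in the law restores arbitrary accuracy.

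## 1 INTRODUCTION

A practitioner with several data sources can afford to train on only a few of their possible mixtures. The remaining mixtures must be judged by a formula fitted to those runs, and no fitting procedure helps if the formula cannot represent the true loss. Which formulas are expressive enough, and how does the answer depend on the number of sources?

We start from *Predicting the impact of dataset composition on model performance* (Anonymous; a later version is Hashimoto, 2021), which we call the source paper. For $n$ samples with mixture weights $q$, it proposes the prediction $n^{-\alpha}R(q)$, where

$$R(q)=\sum_{i=1}^M\frac1{\langle\lambda_i,q\rangle}.\tag{1}$$

Its argument has two steps. Its Proposition 3.1 shows that the excess loss of least squares has leading term $C(q)/n$, where $C(q)=\mathrm{Tr}(\Sigma^*(\sum_kq_k\Sigma_k)^{-1})$. Its Corollary 3.1 then approximates $C$ by (1), provided that one orthogonal matrix nearly diagonalizes all the covariances. This gives no guarantee for sources whose principal directions differ substantially.

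We prove a version of this result for arbitrary covariances, with an error that is optimal up to a factor depending only on $K$. Two sources incur no error. Each further source multiplies the worst-case error factor by order $\min\{d,\log\kappa/\log\log\kappa\}$. In particular, there is a guarantee that does not depend on the dimension, and another that does not depend on how different the sources are. The source paper also asks whether its approach extends to many sources. In terms of worst-case approximation, we show that it does not.

**Related work** Several other mixing laws have been fitted to language models (Ye et al., 2024; Shukor et al., 2025). Explicit theoretical laws often rely on a shared eigenbasis, as in the regression model of Dai & Zheng (2026). Wu et al. (2026) characterize a minimax risk for general covariances by a matrix variational problem, while their coordinate-wise formulas and ridge equivalents assume commutativity. Yang et al. (2020) obtain precise asymptotics for two sources with arbitrary covariances. These works express risk in terms of covariances. We ask whether the resulting function of $q$ has the form (1), and we know of no earlier sharp bound for that question.

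The closest approximation problems we know come from other fields. Concave functions of one variable are equivalent, up to constants, to sums of minima of linear functions, a basic fact of interpolation theory (Brudnyi & Krugljak, 1991). Devanur et al. (2013) study multiplicative approximation of submodular set functions by coverage functions.

Our proofs borrow several standard ideas. We use the order properties of maps whose Jacobians have off-diagonal entries of one sign (Rheinboldt, 1970; Berry et al., 2013), and a Bonferroni-type inequality. For many sources we use Laplace representations of completely monotone functions (see Scott & Sokal, 2014) and the Hadamard discrepancy bound known as Lindsey's lemma (see Chor & Goldreich, 1988).

## 2 PROBLEM STATEMENT AND A FIRST EXAMPLE

We draw $n$ covariates in $\mathbb R^d$ from $\sum_kq_kp_k$, where $q$ lies in the probability simplex $\Delta$. The labels are $y=x^\top\beta+\epsilon$ with independent $N(0,1)$ noise. Source $p_k$ has second moment $\Sigma_k\succ0$, and the test distribution has nonzero second moment $\Sigma^*\succeq0$. Given the design matrix $X$, the excess test loss of least squares, averaged over the noise, is

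$$L(n,q)=\mathrm{Tr}\big(\Sigma^*(X^\top X)^{-1}\big).$$

Its leading coefficient is

$$C(q)=\mathrm{Tr}\big(\Sigma^*\Sigma(q)^{-1}\big),\qquad \Sigma(q)=\sum_kq_k\Sigma_k.$$

An instance has *source ratio at most $\kappa$* if $\Sigma_k\preceq\kappa\Sigma_l$ for all $k,l$. Every instance has a finite source ratio, and this condition places no restriction on $\Sigma^*$.

A *rational law* is a function (1) with finitely many terms and $\lambda_i\in(0,\infty)^K$. This is the class that the theory in the source paper produces. It is closed under sums and positive multiples. Define the *distortion*

$$D(C)=\inf\{D:\ C\le R\le DC\text{ on }\Delta\text{ for some rational law }R\}.$$

Thus $\frac12\log D(C)$ is the infimal uniform error in predicting $\log C$. Let $D_K(d,\kappa)$ be the supremum of $D(C)$ over instances with $K$ sources, dimension $d$ and source ratio at most $\kappa$.

Both $C$ and $R$ are homogeneous of degree $-1$, so we freely use unnormalized weights. The quantity $D_K(d,\kappa)$ is nondecreasing in $K$, since we may duplicate a source. It is nondecreasing in $d$, since we may append an identity block to each $\Sigma_k$ and a zero block to $\Sigma^*$.

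**A third source in the plane:** The toy example of the source paper has $\Sigma_1=\mathrm{diag}(1,\varepsilon)$ and $\Sigma_2=\mathrm{diag}(\varepsilon,1)$. Add a third source, and test on it: $\Sigma_3=\Sigma^*=vv^\top+\varepsilon I$ with $v=(1,1)$. For positive $q$, as $\varepsilon\to0$,

$$C(q)\to\Big(q_3+\frac{q_1q_2}{q_1+q_2}\Big)^{-1}.$$

By convexity of $1/t$, every rational law satisfies

$$R(q+a)+R(q+b)\le R(q)+R(q+a+b)\qquad\text{for }a,b\ge0.$$

Take $q=(1/t,1/t,1)$, $a=te_1$ and $b=te_2$. As $t\to\infty$, the four limiting values of $C$ tend to $1,1,1,0$. The distortion is therefore at least $2$ in the limit, however many terms we use. The first two sources are useful together and almost useless separately, and a rational law cannot express this.

## 3 METHOD AND THEORY

We now quantify the cost of such interactions. All proofs are in the appendix.

### 3.1 Linear regression

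Our main result requires no relation among the eigenvectors of the covariances.

**Theorem 3.1.** *For every $K\ge2$ there is a constant $A_K$ with the following property. Let $d\ge1$, $\kappa\ge16$ and*

$$m=\min\Big\{d,\ \frac{\log\kappa}{\log\log\kappa}\Big\}.$$

*(a) Every instance with $K$ sources, dimension $d$ and source ratio at most $\kappa$ has a rational law $R$ with at most $A_K(\log\kappa)^{K-1}$ terms such that*

$$C(q)\le R(q)\le A_K\,m^{K-2}\,C(q)\qquad\text{for all }q\in\Delta.$$

*(b) Some such instance has $D(C)\ge m^{K-2}/A_K$.*

*Consequently $D_K(d,\kappa)=\Theta_K(m^{K-2})$.*

To prove (a), we cover a level set of $C$ by orthants in logarithmic coordinates. Each orthant gives one term of (1), and the distortion measures how much the orthants overlap. An adaptively coarsened grid bounds the overlap in terms of $\kappa$. Grouping mixtures by the leverage of each source bounds it in terms of $d$.

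Part (b) follows from an explicit construction based on polynomial interpolation.

**Proposition 3.1.** *Let $K\ge3$, $d\ge2$ and $N=\binom{d+K-3}{K-2}$. There is an instance with $\Sigma^*=\Sigma_K$, source ratio at most $(Kd)^{50Kd}$ and $D(C)\ge N/2$. Moreover, $\sup_\kappa D_K(d,\kappa)\ge N$.*

So the obstruction is present even when the test distribution is one of the sources. Combining Theorem 3.1 with covariance concentration, as in the source paper, gives a statement about the loss itself.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $\|\langle x,u\rangle\|_{\psi_2}\le\sigma(u^\top\Sigma_ku)^{1/2}$ under $p_k$, for all $u$ and $k$. Put $\rho_n=c\sqrt{(d+\log(2/\delta))/n}$, with a suitable $c$ depending only on $\sigma^2\kappa$. There is a rational law $R$, independent of $n$ and $\delta$, such that for each $q\in\Delta$, whenever $\rho_n\le1/2$,*

$$\big|\log L(n,q)+\log n-\log R(q)\big|\le\frac{K-2}{2}\log m+\frac12\log A_K+2\rho_n$$

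*with probability at least $1-\delta$. Conversely, there are Gaussian sources for which every rational law has a mixture where the left side converges in probability to at least $\frac{K-2}2\log m-\frac12\log A_K$.*

We also record two elementary cases with smaller error. The first is classical simultaneous diagonalization by congruence. The second gives the perturbative result of the source paper an explicit quadratic remainder.

**Proposition 3.2.** *(a) If $K=2$, then $C$ is a rational law with at most $d$ terms.*

*(b) Let $W$ be invertible with $W^\top\Sigma^*W$ diagonal, and let $D_k$ be the diagonal part of $W^\top\Sigma_kW$. Suppose $-\rho D_k\preceq W^\top\Sigma_kW-D_k\preceq\rho D_k$ for all $k$, where $\rho<1$. Then $D(C)\le(1-\rho^2)^{-1}$, and $d$ terms suffice.*

Together, the two propositions show that the rational law is exact for all instances precisely when $K\le2$ or $d=1$.

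### 3.2 General M-estimators

For well-specified likelihood models, Corollary 3.2 of the source paper identifies the same coefficient $C(q)$, with Fisher information matrices in place of covariances. Theorem 3.1 is a statement about matrices, so part (a) applies to that coefficient whenever the source information matrices are positive definite. Gaussian regression is such a model, so the bound is optimal for this class too.

### 3.3 Many data sources

When $K$ is allowed to grow, the polylogarithmic dependence on $\kappa$ is lost.

**Theorem 3.2.** *Let $\kappa\ge8$ and $r=\lceil\log_2\kappa\rceil$.*

*(a) $D_K(d,\kappa)\le\kappa$ for all $K$ and $d$, using a law that is constant on $\Delta$.*

*(b) If $K,d\ge4\kappa^2$, then $D_K(d,\kappa)\ge\kappa/16$.*

*(c) If $K\ge2r+1$ and $d\ge r$, then $D_K(d,\kappa)\ge\kappa/(2r^3)$.*

A constant law is the baseline that uses only dataset size. With enough sources, the best rational law can fail to beat it by more than a factor of $16$. Logarithmically many sources already give nearly the same conclusion.

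### 3.4 A law with one more parameter

The error comes from adding overlapping terms, so it can be removed by making the sum behave like a maximum. The next statement applies the familiar method of approximation on a geometric grid (compare Papadimitriou & Yannakakis, 2000) to tangent planes of $1/C$.

**Proposition 3.3.** *For every instance with source ratio at most $\kappa$ and every $\varepsilon\in(0,1]$, there are $M\le\big(2+2\varepsilon^{-1/2}\log(1+K\kappa/\varepsilon)\big)^{K-1}$ positive vectors $\lambda_i$ such that, for all $\omega\ge\max\{1,\varepsilon^{-1}\log M\}$ and $q\in\Delta$,*

$$\Big|\log C(q)-\frac1\omega\log\sum_{i=1}^M\langle\lambda_i,q\rangle^{-\omega}\Big|\le2\varepsilon.$$

## 4 DISCUSSION

For a fixed number of sources, a rational law describes least squares under arbitrary covariances, with optimal distortion $\Theta_K(\min\{d,\log\kappa/\log\log\kappa\}^{K-2})$. For many sources, its worst-case advantage over ignoring composition is only a constant.

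These results concern uniform approximation by laws with positive coefficients. They do not address fitting from noisy runs. They are also consistent with good empirical fits on typical mixtures, since the hard mixtures in Proposition 3.1 have very unequal weights. We have not optimized $A_K$, and we do not know whether $\sup_\kappa D_K(d,\kappa)$ equals $\binom{d+K-3}{K-2}$.

## REFERENCES

Anonymous. Predicting the impact of dataset composition on model performance. Manuscript under double-blind review.

S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. *Econometrica*, 2013.

Yu. Brudnyi and N. Krugljak. *Interpolation Functors and Interpolation Spaces*. North-Holland, 1991.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.

R. Dai and S. Zheng. Explaining data mixing scaling laws. *arXiv:2606.08167*, 2026.

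N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. *arXiv:1304.4948*, 2013.

T. Hashimoto. Model performance scaling with multiple data sources. In *ICML*, pp. 4107–4116, 2021.

C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

W. Rheinboldt. On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows. *Journal of Mathematical Analysis and Applications*, 1970.

A. Scott and A. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Mathematica*, 2014.

M. Shukor et al. Scaling laws for optimal data mixtures. *arXiv preprint*, 2025.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*, 2010.

D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. *arXiv:2609.38011*, 2026.

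F. Yang, H. R. Zhang, S. Wu, C. Ré, and W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *arXiv:2010.11750*, 2020.

J. Ye et al. Data mixing laws: Optimizing data mixtures by predicting language modeling performance. *arXiv preprint*, 2024.

## A APPENDIX

Constants in $O(\cdot)$ depend only on $K$. Inequalities, exponentials and the minimum $x\wedge y$ of vectors are coordinatewise. We write $\mathbf 1$ for the all-ones vector and $\mathrm{osc}(x)=\max_kx_k-\min_kx_k$.

### A.1 Reduction to a lattice

Scale $\Sigma^*$ so that $C(\mathbf 1)=1$, and put $F(x)=C(e^{-x})$. Then $F$ is nondecreasing, $F(0)=1$ and $F(x+t\mathbf 1)=e^tF(x)$. Define

$$\Lambda=\lceil\log(1+\kappa)\rceil,\qquad\nu=2\Lambda+1,$$

$$\mathcal X=\{x\in\mathbb Z^K:\ \mathrm{osc}(x)\le\Lambda,\ 1\le F(x)<e\}.$$

Every integer point with oscillation at most $\Lambda$ has exactly one translate by $\mathbb Z\mathbf 1$ in $\mathcal X$, so $|\mathcal X|\le\nu^{K-1}$. Since $\min_k x_k\le\log F(x)\le\max_k x_k$, we also have $\mathcal X\subset\{-\Lambda,\dots,\Lambda\}^K$.

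**Lemma A.1.** *Suppose a rational law $R_0$ satisfies $0<t_0\le R_0(e^{-x})/F(x)\le t_1$ on $\mathcal X$. Then some rational law $R$ with at most $\nu^{K-1}$ terms satisfies $C\le R\le e^2(K+1)(t_1/t_0)C$ on $\Delta$.*

**Proof** By Carathéodory's theorem for cones, we may assume that $R_0$ has at most $|\mathcal X|$ terms, without changing its values at the given points. By homogeneity, the assumed bounds hold at all integer $x$ with $\mathrm{osc}(x)\le\Lambda$.

For real $x$ with $\mathrm{osc}(x)\le\Lambda$, we have $\mathrm{osc}(\lfloor x\rfloor)\le\Lambda$. Passing from $\lfloor x\rfloor$ to $x$ multiplies each of the two functions by a factor in $[1,e]$. Their ratio at $x$ therefore lies in $[t_0/e,et_1]$.

For $q\in\Delta$, put $\tilde q=q+\kappa^{-1}\mathbf 1$. Then $\mathrm{osc}(\log\tilde q)\le\Lambda$. Since $\Sigma_k\preceq\kappa\Sigma(q)$, we have $C(\tilde q)\le C(q)\le(K+1)C(\tilde q)$. Finally, $q\mapsto R_0(\tilde q)$ is a rational law on $\Delta$, because $\langle\lambda,\tilde q\rangle=\langle\lambda+\kappa^{-1}\|\lambda\|_1\mathbf 1,q\rangle$. Rescaling it gives $R$. □

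For a finite set $A\subset\mathbb Z^K$, define

$$r(a,x)=\max_k(a_k-x_k),\qquad T_A(x)=\sum_{a\in A}e^{-r(a,x)}.$$

The law $R_0(q)=\sum_{a\in A}\langle e^a,q\rangle^{-1}$ satisfies

$$T_A(x)/K\le R_0(e^{-x})\le T_A(x).\tag{2}$$

It thus suffices to control $T_A$ on $\mathcal X$. Both of our constructions take $A$ to be an *antichain*, meaning that no two distinct members are comparable. In particular, two distinct members cannot agree in $K-1$ coordinates.

### A.2 The bound in terms of the source ratio

**Lemma A.2.** *For $K\ge3$, there is a set $A$ with $1\le T_A\le O((\nu/\log\nu)^{K-2})$ on $\mathcal X$.*

**Proof** Put

$$I=\{-\Lambda,\dots,\Lambda\},\quad U=\{a\in I^K:F(a)\ge1\},\quad s=\Big\lceil\frac{\log\nu}{2K}\Big\rceil,\quad w=\lceil\nu^{1-1/K}\rceil.$$

For $p\in I^{K-1}$, let $H_k(p)$ be the least $c\in I$ such that inserting $c$ as coordinate $k$ gives a point of $U$. Set $H_k(p)=\infty$ if there is none.

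Split $I$ into $\lceil\nu/s\rceil$ blocks of at most $s$ consecutive integers. Call a block *$k$-heavy* if it contains $H_k(p)$ for at least $w^{K-1}$ points $p$. There are at most $(\nu/w)^{K-1}\le\nu^{1-1/K}$ such blocks. Splitting each $k$-heavy block into singletons gives a partition $\mathcal P_k$ of $I$ with at most

$$g:=\lceil\nu/s\rceil+s\nu^{1-1/K}=O(\nu/\log\nu)$$

parts. For $a\in I^K$, obtain $a^-$ by replacing each $a_k$ with the least element of its part in $\mathcal P_k$. Let $A$ be the set of minimal elements of $\{a^-:a\in U\}$.

Fix $x\in\mathcal X$. Since $x\in U$, some $b\in A$ satisfies $b\le x^-\le x$. Hence $T_A(x)\ge1$.

For each integer $j\ge0$, at most $Kg^{K-2}$ members $b\in A$ have $r(b,x)=j$. Indeed, one coordinate is prescribed, and $K-2$ further coordinates determine $b$. Together these members contribute at most $2Kg^{K-2}$ to $T_A(x)$.

Now consider $b\in A$ with $r(b,x)<0$. Then $b\le z:=x-\mathbf 1$, so $z\in I^K$. Also $F(z)<1$, so $z\notin U$. Choose $a\in U$ with $a^-=b$. Since $a\not\le z$, some $k$ satisfies

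$$b_k\le z_k<a_k.$$

The part of $\mathcal P_k$ containing these values is not a singleton, so it is a block that is not $k$-heavy. In addition, $z_k-b_k<s$, which gives $r(b,x)\ge-s$.

We claim that $z_j-b_j<w+s$ for some $j\ne k$. Otherwise $z_j-a_j\ge w$ for all $j\ne k$, and the box $\prod_{j\ne k}[a_j,z_j]$ contains at least $w^{K-1}$ integer points $p$. For each of them, inserting $a_k$ gives a point above $a$, while inserting $z_k$ gives a point below $z$. Thus $z_k<H_k(p)\le a_k$. This makes the block $k$-heavy, a contradiction.

To specify $b$, it therefore suffices to choose $k$, $j$, $b_k$, $b_j$ and $K-3$ other coordinates. There are at most $K^2s(w+s)\nu^{K-3}$ choices, and each contributes at most $e^s\le e\nu^{1/(2K)}$. The total is $O(\nu^{K-2-1/(2K)}\log\nu)$, which is $O((\nu/\log\nu)^{K-2})$. □

### A.3 The bound in terms of the dimension

**Lemma A.3.** *If $d\ge2$ and $\Sigma^*$ has rank one, there is a set $A$ with $e^{-2K}\le T_A\le O(d^{K-2})$ on $\mathcal X$.*

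**Proof** A common congruence of all the matrices preserves $C$, so assume $\Sigma^*=e_de_d^\top$. Let $\Sigma_k'$ be $\Sigma_k$ without its last row and column. By Cramer's rule, $C(q)=\det\Sigma'(q)/\det\Sigma(q)$. With $q=e^{-x}$, define the leverages

$$\ell_k(x)=q_k\mathrm{Tr}(\Sigma_k\Sigma(q)^{-1}),\qquad\ell'_k(x)=q_k\mathrm{Tr}(\Sigma'_k\Sigma'(q)^{-1}).$$

They are nonnegative, invariant under translation along $\mathbf 1$, and sum to $d$ and $d-1$ respectively. The differences $\eta_k=\ell_k-\ell_k'=\partial_{x_k}\log F$ are nonnegative and sum to $1$. A subscript $S\subset[K]$ will denote a sum over $S$.

*Step 1: three properties of leverages.* Each property holds for both $\ell$ and $\ell'$.

(i) *If $x\le y$ and $x_k=y_k$, then $\ell_k(x)\le\ell_k(y)$.* Indeed, for $j\ne k$,

$$\partial_{x_j}\ell_k=q_jq_k\mathrm{Tr}\big(\Sigma_k\Sigma(q)^{-1}\Sigma_j\Sigma(q)^{-1}\big)\ge0.$$

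In particular, $\ell_k(x\wedge y)\le\max\{\ell_k(x),\ell_k(y)\}$ for all $x$ and $y$.

(ii) *If $x_k=y_k$ and $\ell_j(x)>\ell_j(y)$ for all $j\ne k$, then $x\le y$.* Let $S=\{j:x_j>y_j\}$, which excludes $k$. By (i), $\ell_S(x\wedge y)\le\ell_S(y)$ and $\ell_{S^c}(x\wedge y)\le\ell_{S^c}(x)$. The total leverage is constant, so $\ell_S(x)\le\ell_S(x\wedge y)\le\ell_S(y)$. This forces $S=\emptyset$.

(iii) *For nonempty proper $S$, along any line $x+t\mathbf 1_S$,*

$$\mathrm{dist}(\ell_S,\mathbb Z)\le-2\frac{d\ell_S}{dt}.$$

To see this, diagonalize $\sum_{k\in S}q_k\Sigma_k$ and $\sum_{k\notin S}q_k\Sigma_k$ simultaneously by congruence. Along the line, $\ell_S=\sum_ip_i(t)$, where $p_i(t)=(1+c_ie^t)^{-1}$ and $c_i>0$. Then

$$\mathrm{dist}(\ell_S,\mathbb Z)\le\sum_i\min\{p_i,1-p_i\}\le2\sum_ip_i(1-p_i)=-2\frac{d\ell_S}{dt}.$$

*Step 2: cells.* Put $h=1/(4K^2)$ and $\zeta=Kh=1/(4K)$. A *label* is a pair $u,u'\in(h\mathbb Z)^K$ with $\sum_ju_j\le d+\zeta$ and $\sum_ju'_j\le d-1+\zeta$. Its *cell* is

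$$Z=\{x\in\mathbb R^K:\ \mathrm{osc}(x)\le\Lambda,\ \ell(x)\le u,\ \ell'(x)\le u'\}.$$

Rounding the leverages upward shows that the cells cover $\mathcal X$. We keep only cells that meet $\mathcal X$. Each cell is invariant under translation along $\mathbf 1$. It is also closed under $\wedge$, by (i) and because $\wedge$ preserves the bound on oscillation.

On $Z$, the numbers $u_j-\ell_j$ are nonnegative and sum to at most $\zeta$. Hence, for every $S$,

$$0\le u_S-\ell_S\le\zeta,\qquad\text{and likewise}\qquad0\le u'_S-\ell'_S\le\zeta.\tag{3}$$

Each $\eta_j$ therefore varies by at most $2\zeta=1/(2K)$ on $Z$. Since $\sum_j\eta_j=1$, there is an index $k=k(Z)$ with $\eta_k\ge1/(2K)$ throughout $Z$. If $k\notin S$, then $0\le\eta_S\le1-1/(2K)$ on $Z$, and so

$$\eta_S\le2K\,\mathrm{dist}(\eta_S,\mathbb Z)\le2K\big(\mathrm{dist}(\ell_S,\mathbb Z)+\mathrm{dist}(\ell'_S,\mathbb Z)\big).\tag{4}$$

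*Step 3: one term covers each cell.* Let $y$ be the coordinatewise minimum of the finitely many integer points of $Z$ whose $k$-th coordinate is $0$. Then $y\in Z$. For any such point $x$, the path $t\mapsto x\wedge(y+t\mathbf 1)$, $t\ge0$, runs from $y$ to $x$ inside $Z$. It has at most $K-1$ segments, each in a direction $\mathbf 1_S$ with $k\notin S$. On each segment, (4) and (iii) give

$$\frac d{dt}\log F=\eta_S\le-4K\frac d{dt}(\ell_S+\ell'_S).$$

By (3), the integral over the segment is at most $8K\zeta=2$. Thus $F(x)\le e^{2K}F(y)$.

Let $b^Z\in Z$ be the translate of $y$ by $\mathbb Z\mathbf 1$ that lies in $\mathcal X$. For $x\in\mathcal X\cap Z$, apply the last bound to $x-x_k\mathbf 1$. It gives $F(y+(x_k+2K)\mathbf 1)\ge1$, so

$$b^Z\le y+(x_k+2K)\mathbf 1\le x+2K\mathbf 1.$$

Let $A$ be the set of minimal elements among the points $b^Z$. Then $T_A\ge e^{-2K}$ on $\mathcal X$.

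*Step 4: counting.* Fix any $k\in[K]$ and $c\in\mathbb Z$. To each $a\in A$ with $a_k=c$, assign the vector

$$(\lfloor\ell_j(a)\rfloor)_{j\ne k}\in\{0,\dots,d\}^{K-1}.$$

By (ii) and the antichain property, no two assigned vectors differ by a positive multiple of $\mathbf 1$. Hence at most $(K-1)(d+1)^{K-2}$ vectors occur.

Each vector comes from only $O(1)$ points. Indeed, if $a=b^Z$, then (3) and $0\le\eta_j\le1$ place both $u_j$ and $u'_j$ within $2$ of $\lfloor\ell_j(a)\rfloor$, for every $j\ne k$. Applying (3) to $S=[K]$ then leaves $O(1)$ choices for $u_k$ and $u'_k$. The label determines $b^Z$.

Thus $O(d^{K-2})$ members of $A$ lie on each hyperplane $\{a_k=c\}$. For $x\in\mathcal X$ and $a\in A$, we have $r(a,x)\ge0$, since otherwise $F(a)\le F(x)/e<1$. Summing over the values of $r(a,x)$ gives

$$T_A(x)\le K\cdot O(d^{K-2})\sum_{j\ge0}e^{-j}=O(d^{K-2}).\qquad\square$$

### A.4 The lower bound

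**Proof of Proposition 3.1** Put

$$J=K-1,\qquad b=(Jd)^J,\qquad\theta\ge b^{10},\qquad\gamma=\theta^{-3d},\qquad z=\sqrt\theta.$$

Identify $\mathbb R^d$ with the polynomials $f$ of degree less than $d$, and let $v^\top f$ be the coefficient of $t^{d-1}$. Take the integer nodes $t_{k,j}=(k-1)d+j$ for $k\in[J]$ and $0\le j<d$. Define

$$f^\top\Sigma_kf=\sum_{j=0}^{d-1}\theta^{-j}f(t_{k,j})^2\quad(k\le J),\qquad\Sigma^*=\Sigma_K=vv^\top+\gamma\Sigma_1.$$

All of these matrices are positive definite.

*Step 1: the source ratio.* The Lagrange basis polynomials for the nodes of a source $l\le J$ have leading coefficients at most $1$ in absolute value. At every node, their absolute values are at most $(Jd)^{d-1}$. By Cauchy–Schwarz, for $k,l\le J$,

$$vv^\top\preceq d\theta^{d-1}\Sigma_l\preceq\theta^d\Sigma_l,\qquad\Sigma_k\preceq d^2(Jd)^{2d-2}\theta^{d-1}\Sigma_l\preceq\theta^{2d}\Sigma_l.$$

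It follows that $\Sigma_K\preceq(\theta^d+1)\Sigma_l$ and $\Sigma_l\preceq\theta^{5d}\Sigma_K$. The source ratio is at most $\theta^{5d}$.

*Step 2: a variational formula.* For weights $p$ on the first $J$ sources, let

$$E_p(f)=\sum_{k\le J}p_kf^\top\Sigma_kf,\qquad E(p)=\min_{v^\top f=1}E_p(f).$$

For $B\succ0$ we have $(v^\top B^{-1}v)^{-1}=\min_{v^\top f=1}f^\top Bf$. Therefore

$$C(p,z)=\frac1{z+E(p+z\gamma e_1)}+\gamma\,\mathrm{Tr}\big(\Sigma_1\Sigma(p,z)^{-1}\big).$$

Suppose $p_1\ge\theta^{-d}$. Then $z\gamma\le p_1$, and the last term lies between $0$ and $\gamma d/p_1\le1/\theta$. Hence

$$\frac1{z+2E(p)}\le C(p,z)\le\frac1{z+E(p)}+\frac1\theta.\tag{5}$$

*Step 3: $N$ mixtures with large loss.* Let $\alpha$ range over the vectors in $\mathbb Z_{\ge0}^J$ with sum $d-1$. There are $N\le d^{J-1}$ of them. Define

$$X_\alpha=\{t_{k,j}:j<\alpha_k\},\qquad f_\alpha(t)=\prod_{y\in X_\alpha}(t-y),\qquad g_\alpha(t)=\prod_{y\in X_\alpha\setminus\{t\}}|t-y|.$$

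When an integer $t$ increases by one, only the factors of $g_\alpha$ with $y<t$ increase. Their distances $t-y$ are distinct positive integers, so

$$g_\alpha(t+1)\le g_\alpha(t)\prod_{i=1}^{d-1}(1+1/i)=d\,g_\alpha(t).\tag{6}$$

Set $p_k^\alpha=\theta^{\alpha_k}/g_\alpha(t_{k,\alpha_k})^2$. Then $p_k^\alpha\ge(Jd)^{-2d}\ge\theta^{-d}$. The polynomial $f_\alpha$ vanishes on $X_\alpha$ and satisfies $v^\top f_\alpha=1$, so (6) gives

$$E(p^\alpha)\le E_{p^\alpha}(f_\alpha)\le J\sum_{i\ge0}(d^2/\theta)^i\le2J.\tag{7}$$

*Step 4: averaging any two gives small loss.* Let $\alpha\ne\beta$, let $v^\top f=1$, and put $\mathcal E=\max\{E_{p^\alpha}(f),E_{p^\beta}(f)\}$. For $y=t_{k,j}\in X_\alpha$, we have $p_k^\alpha\theta^{-j}f(y)^2\le\mathcal E$. With (6), this gives

$$|f(y)|\le\sqrt{\mathcal E}\,(d/\sqrt\theta)^{\alpha_k-j}g_\alpha(y).\tag{8}$$

The same bound holds with $\beta$ in place of $\alpha$.

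Choose $k$ to maximize $s=\beta_k-\alpha_k$, so that $s\ge1$. Let $\tau=t_{k,\alpha_k}\in X_\beta\setminus X_\alpha$. We have $|X_\beta\setminus X_\alpha|\le Js$, and distances between distinct nodes lie in $[1,Jd]$. Thus $g_\beta(\tau)\le b^s|f_\alpha(\tau)|$. Applying (8) for $\beta$ gives

$$\Big|\frac{f(\tau)}{f_\alpha(\tau)}\Big|\le\sqrt{\mathcal E}\,(db/\sqrt\theta)^s\le db\sqrt{\mathcal E/\theta}.$$

On the other hand, partial fractions give

$$\frac{f(\tau)}{f_\alpha(\tau)}=1+\sum_{y\in X_\alpha}\frac{f(y)}{f_\alpha'(y)(\tau-y)}.$$

Since $|f'_\alpha(y)|=g_\alpha(y)$, (8) bounds the sum in absolute value by $d^2\sqrt{\mathcal E/\theta}$. Hence $1\le2db\sqrt{\mathcal E/\theta}$. As $f$ was arbitrary,

$$E\Big(\frac{p^\alpha+p^\beta}2\Big)\ge\frac\theta{8d^2b^2}.\tag{9}$$

*Step 5: an inequality for rational laws.* Let $p^0=\theta^{-d}e_1$, so that $p^0\le p^\alpha$ for every $\alpha$. Every rational law satisfies

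$$\sum_\alpha R(p^\alpha,z)\le R(p^0,z)+\sum_{\{\alpha,\beta\}:\,\alpha\ne\beta}R\Big(\frac{p^\alpha+p^\beta}2,z\Big).\tag{10}$$

It suffices to check this for a single term $\phi$. Let $\alpha^*$ maximize $\phi(p^\alpha,z)$. Then $\phi(p^{\alpha^*},z)\le\phi(p^0,z)$. For every other $\beta$, linearity of $1/\phi$ gives $\phi(p^\beta,z)\le\phi((p^{\alpha^*}+p^\beta)/2,z)$. Summing proves (10).

Now suppose $C\le R\le DC$. Substituting (5), (7) and (9) into (10), and using $Nd\le b$, gives

$$\frac N{z+4J}\le D\Big(\frac1z+\frac1\theta+\binom N2\frac{9d^2b^2}\theta\Big)\le D\Big(\frac1z+\frac{5b^4}\theta\Big).$$

Therefore

$$D\ge\frac N{(1+4J/\sqrt\theta)(1+5b^4/\sqrt\theta)}.$$

At $\theta=b^{10}$, the denominator is below $2$ because $b\ge\max\{16,J\}$, and the source ratio is at most $(Kd)^{50Kd}$. Letting $\theta\to\infty$ proves the second claim. □

### A.5 The main theorem and its consequences

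**Proof of Proposition 3.2** (a) Choose $W$ with $W^\top\Sigma_1W=I$ and $W^\top\Sigma_2W=\mathrm{diag}(c_i)$. Then

$$C(q)=\sum_i\frac{(W^\top\Sigma^*W)_{ii}}{q_1+c_iq_2},$$

where $c_i>0$ and the numerators are nonnegative.

(b) Write $D^*=W^\top\Sigma^*W$, $D_q=\sum_kq_kD_k$ and $W^\top\Sigma(q)W=D_q^{1/2}(I+E)D_q^{1/2}$. The matrix $E$ has zero diagonal and $\|E\|_{op}\le\rho$, so

$$I-E\preceq(I+E)^{-1}\preceq(1-\rho^2)^{-1}(I-E).$$

Take traces against the nonnegative diagonal matrix $D^*D_q^{-1}$. This gives $R_0\le C\le R_0/(1-\rho^2)$ for the rational law $R_0(q)=\mathrm{Tr}(D^*D_q^{-1})$. □

**Proof of Theorem 3.1** For $K=2$, apply Lemma A.1 to the exact law from Proposition 3.2(a). Part (b) is then just $D(C)\ge1$. Now let $K\ge3$.

(a) Lemma A.2, (2) and Lemma A.1 give a law with distortion $O((\log\kappa/\log\log\kappa)^{K-2})$.

For the bound in $d$, note that $C$ is itself a rational law if $d=1$. Otherwise, write $\Sigma^*$ as a sum of positive semidefinite matrices of rank one. Apply Lemma A.3, (2) and Lemma A.1 to each summand, after normalizing it. Undoing the normalizations and adding the resulting laws gives $C\le R\le O(d^{K-2})C$.

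Take the better of the two laws and apply Lemma A.1 once more. This reduces the number of terms to at most $\nu^{K-1}=O((\log\kappa)^{K-1})$, at the cost of a factor $O(1)$.

(b) If $m<200K$, the claim follows from $D(C)\ge1$. Otherwise let $d'=\lfloor m/(100K)\rfloor$, so that $2\le d'\le d$. Since $m\le\log\kappa$,

$$50Kd'\log(Kd')\le m\log\log\kappa\le\log\kappa.$$

Proposition 3.1 in dimension $d'$, padded to dimension $d$, gives an instance with source ratio at most $\kappa$ and

$$D(C)\ge\frac12\binom{d'+K-3}{K-2}\ge\frac1{2(K-2)!}\Big(\frac m{200K}\Big)^{K-2}.\qquad\square$$

**Proof of Corollary 3.1** Under the mixture, $\Sigma(q)^{-1/2}x$ is isotropic. Its subgaussian norm is at most $\sigma\sqrt\kappa$, because $\Sigma_k\preceq\kappa\Sigma(q)$.

We use the following bound (Vershynin, 2010, Theorem 5.39 and Remark 5.40). For $n$ independent isotropic subgaussian vectors in $\mathbb R^d$, the empirical second moment is within $c\sqrt{(d+\log(2/\delta))/n}$ of $I$ in operator norm with probability at least $1-\delta$, provided this quantity is at most $1$. The constant $c$ depends only on the subgaussian norm.

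On this event, $(1-\rho_n)\Sigma(q)\preceq X^\top X/n\preceq(1+\rho_n)\Sigma(q)$, so

$$|\log(nL(n,q))-\log C(q)|\le2\rho_n.$$

Dividing the law in Theorem 3.1(a) by $(A_Km^{K-2})^{1/2}$ proves the upper bound.

For the converse, take Gaussian sources with the covariances from Theorem 3.1(b). Every rational law has $\max_\Delta|\log(C/R)|\ge\frac12\log D(C)$, and $nL(n,q)\to C(q)$ in probability at a maximizing $q$. □

### A.6 Many sources

**Proof of Theorem 3.2** (a) For $q,q'\in\Delta$, we have $\Sigma(q')\preceq\kappa\Sigma(q)$, and hence $C(q)\le\kappa C(q')$. Take $R(q)=(\max_\Delta C)/\langle\mathbf 1,q\rangle$.

In the remaining parts, every source covariance lies between $I$ and $\kappa I$. Let $R$ be a rational law with $C\le R\le DC$.

(b) Let $N$ be a power of two with $\kappa^2\le N<2\kappa^2$, and let $H$ be the Sylvester–Hadamard matrix of order $N$. Then $\|H\|_{op}=\sqrt N$, and at least half of its entries are $+1$.

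Use coordinates $0,\dots,N$ and set $\Sigma^*=e_0e_0^\top$. Let $P_a$ be the orthogonal projection onto $(e_0+e_a)^\perp$. For $a,b\in[N]$, define the $2N$ sources

$$\Sigma_a=I+(\kappa-1)P_a,\qquad\tilde\Sigma_b=I+(\kappa-1)\sum_{a:H_{ab}=-1}e_ae_a^\top.$$

Let $q^{ab}$ put weight $1$ on each of $\Sigma_a$ and $\tilde\Sigma_b$. Since $1/C(q)=\min_{u_0=1}u^\top\Sigma(q)u$, we have three bounds.

- If $H_{ab}=1$, the vector $u=e_0+e_a$ shows that $C(q^{ab})\ge1/4$.
- If $H_{ab}=-1$, the quadratic form is at least $2+(\kappa-1)\big(\frac12(1-u_a)^2+u_a^2\big)\ge\kappa/3$, so $C(q^{ab})\le3/\kappa$.
- At each vertex of $\Delta$, we have $C\le1$.

For a term of $R$ with coefficients $\lambda_a$ and $\tilde\lambda_b$, put $x_a(t)=e^{-t\lambda_a}$ and $y_b(t)=e^{-t\tilde\lambda_b}$. Using $x^\top Hy\le\frac{\sqrt N}2(\|x\|^2+\|y\|^2)$, we get

$$\sum_{a,b}\frac{H_{ab}}{\lambda_a+\tilde\lambda_b}=\int_0^\infty x(t)^\top Hy(t)\,dt\le\frac{\sqrt N}4\Big(\sum_a\frac1{\lambda_a}+\sum_b\frac1{\tilde\lambda_b}\Big).$$

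Summing over the terms of $R$ and inserting the three bounds gives

$$\frac{N^2}8\le D\Big(\frac{3N^2}{2\kappa}+\frac{N^{3/2}}2\Big)\le\frac{2DN^2}\kappa.$$

Thus $D\ge\kappa/16$.

(c) Work in $\mathbb R^r$, with indices modulo $r$. Take $\Sigma^*=\Sigma_0=I$ and

$$\Sigma_{i,\pm}=I+\frac{\kappa-1}2(e_i\mp e_{i+1})(e_i\mp e_{i+1})^\top,\qquad i\in[r].$$

For $s\in\{\pm1\}^r$, let $q^s$ put weight $1$ on source $0$ and weight $1/r$ on each source $(i,s_i)$. Let $P$ be the signed cyclic shift with $P_{i,i+1}=s_i$, and put $\chi(s)=\prod_is_i$. Then $P^r=\chi(s)I$ and

$$\Sigma(q^s)=2I+\frac{\kappa-1}{2r}(I-P)^\top(I-P).$$

If $\chi(s)=1$, then $I-P$ is singular, so $C(q^s)\ge1/2$. If $\chi(s)=-1$, then $(I-P)^{-1}=\frac12\sum_{j=0}^{r-1}P^j$ has all entries $\pm\frac12$, so $C(q^s)\le r^3/(2(\kappa-1))$.

For uniformly random $s$ and a single term of $R$,

$$\mathbb E\frac{\chi(s)}{\langle\lambda,q^s\rangle}=\int_0^\infty e^{-t\lambda_0}\prod_{i=1}^r\frac{e^{-t\lambda_{i,+}/r}-e^{-t\lambda_{i,-}/r}}2\,dt\le\frac{2^{-r}}{\lambda_0}.$$

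Sum over the terms, and use $C=r$ at the vertex for source $0$. Since $2^r\ge\kappa\ge8$ and $r\ge3$,

$$\frac12\le D\Big(\frac{r^3}{2(\kappa-1)}+2^{1-r}r\Big)\le\frac{Dr^3}\kappa.$$

Monotonicity in $K$ and $d$ completes both (b) and (c). □

### A.7 The law with one more parameter

**Proof of Proposition 3.3** For positive weights $p$, put

$$U=\Sigma(p)^{-1}(\Sigma^*)^{1/2},\qquad\lambda_k(p)=\frac{\mathrm{Tr}(U^\top\Sigma_kU)}{C(p)^2},\qquad\eta_k=C(p)\,p_k\lambda_k(p).$$

The numbers $\eta_k$ are positive and sum to $1$. Let $q$ be positive, and put $r_k=q_k/p_k$. Cauchy–Schwarz applied to $C(p)=\mathrm{Tr}((\Sigma^*)^{1/2}U)$ gives

$$1\le C(q)\langle\lambda(p),q\rangle.$$

Next let $V=\Sigma(q)^{-1}(\Sigma^*)^{1/2}$. A second application gives

$$C(q)=\sum_kp_k\mathrm{Tr}(V^\top\Sigma_kU)\le C(q)^{1/2}\Big(C(p)\sum_k\eta_k/r_k\Big)^{1/2}.$$

Suppose $\max_kr_k/\min_kr_k\le e^h$. By the scalar Kantorovich inequality,

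$$1\le C(q)\langle\lambda(p),q\rangle\le\Big(\sum_k\eta_kr_k\Big)\Big(\sum_k\eta_k/r_k\Big)\le\cosh^2(h/2)\le e^{h^2/4}.\tag{11}$$

For $q\in\Delta$, put $\tilde q=q+\frac\varepsilon{K\kappa}\mathbf 1$. Then $C(\tilde q)\le C(q)\le e^\varepsilon C(\tilde q)$, and $|\log(\tilde q_k/\tilde q_1)|\le\log(1+K\kappa/\varepsilon)$. Round these $K-1$ log-ratios down to multiples of $h=\sqrt\varepsilon$. As $q$ varies, this produces weight vectors $p^1,\dots,p^M$, with $M$ bounded as stated.

The lower bound in (11) holds for every $p^i$, and the upper bound holds for the rounding of $\tilde q$. Hence

$$e^{-5\varepsilon/4}C(q)\le\max_i\langle\lambda(p^i),\tilde q\rangle^{-1}\le C(q).$$

On $\Delta$, each $\langle\lambda(p^i),\tilde q\rangle$ equals $\langle\lambda_i,q\rangle$ for a positive vector $\lambda_i$. Replacing the maximum by the $\ell_\omega$ norm multiplies it by a factor in $[1,M^{1/\omega}]\subset[1,e^\varepsilon]$, which proves the claim. □
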